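# THE SHARP WORST-CASE PRICE OF MISSING NEGATIVE LABELS IN NEAR-PERFECT CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional data can often be classified with very small error when the training curves are fully labeled. We ask how many curves are needed to reach the same accuracy from only positive and unlabeled (PU) data. The observations are independent and identically distributed, and each positive curve is labeled with an unknown probability that may depend on the curve but is at least a given $\lambda\in(0,1)$. Our first contribution is a conversion that applies to every supervised rule and every distribution, and does not use the class prior. If the rule has error at most $\varepsilon\ge e^{-n}$ from $n$ labeled curves, then, for any $\eta\in(0,1)$, a PU rule has error at most $C\varepsilon$ from

$$(1+\eta)\,n\,\frac{\log\min\{1/\varepsilon,\ n/\log(1/\varepsilon)\}}{\log\{1/(1-\lambda)\}}+Cn$$

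curves, where $C$ depends only on $\lambda$ and $\eta$. Our second contribution is a matching lower bound. When the minimum in this formula diverges, the sample size is optimal in the worst case over models, including its leading constant. As an application, we find the worst-case threshold for classifying every curve of a PU sample correctly. The results concern sample size only, and the conversion is not computationally efficient.

*Key words and phrases.* Functional data analysis, PU learning, near-perfect classification, selection bias, sample complexity.

## 1. Introduction.

Classification is a central task of functional data analysis, and it has a feature that is rare in multivariate problems. Because a curve contains infinitely many coordinates, two classes that look alike can often be separated with an error tending to zero. Delaigle and Hall (2012) established this for linear discriminant rules. For Gaussian processes, Berrendero, Cuevas and Torrecilla (2018) traced it to the mutual singularity of the class distributions.

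In many applications no curve is known to be negative. An injury shows that an athlete was at risk, but a season without injury does not show the opposite. Learning from such data is called *PU classification* (Elkan and Noto (2008), Blanchard, Lee and Scott (2010), du Plessis, Niu and Sugiyama (2014)).

Terada, Ogasawara and Nakata (2020) introduced this problem for functional data. They observed that the linear discriminant direction can be estimated without the class prior. They also gave moment and spectral conditions for asymptotically perfect classification when the labeled positives are selected completely at random. They argued that their method should be comparable with its supervised counterpart once the sample is moderately large.

This suggests a general question. *If some supervised method classifies nearly perfectly from $n$ curves, how many PU curves are needed to do as well?* When a fraction $\lambda$ of the positives is labeled, one might guess $n/\lambda$. The following example shows informally why this guess fails.

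**Example 1.** Suppose that the possible curves are indexed by the vectors of a large space over a field with $q$ elements, and that the negative class is an unknown hyperplane. A known negative curve gives a linear equation, which divides the number of candidate hyperplanes by about $q$. A known positive curve removes only a fraction $1/q$ of them. Negative curves occur with frequency $1/q$, so a fully labeled observation carries information of order $(\log q)/q$, while a PU observation carries order $1/q$. Theorem 4.3 makes this loss precise.

Existing theory does not answer the question. Finite-sample PU bounds for classes of VC dimension $V$ were given by Liu et al. (2002), by Coudray et al. (2023) when the labeling probabilities are known at the labeled points, and by Mansouri and Ben-David (2025) without knowledge of the class prior. These bounds have a remainder of order at least $V/N$ for $N$ observations. They therefore cannot describe errors far below $1/N$, which are the errors that guarantee that no curve of a sample is misclassified. Niu et al. (2016) compare risk bounds for particular PU and supervised estimators.

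The closest model-free result is that of Hopkins et al. (2024), which extends an idea of Benedek and Itai (1991). They run a given learner on all labelings of $n$ points and select among the outputs by validation. This gives an agnostic learner from order $n/\varepsilon^2$ observations. Even with multiplicative deviation bounds, a union bound over $2^n$ candidates calls for order $n/\varepsilon$ observations, which is superpolynomial in $n$ when $\varepsilon=\exp(-n^\gamma)$.

In this paper we determine the worst-case answer to first order. For an error within a constant factor of $\varepsilon$, the sample size must be multiplied by

$$\frac{\log(1/\delta)}{\log\{1/(1-\lambda)\}},\qquad \delta=\max\Big\{\varepsilon,\ \frac{\log(1/\varepsilon)}{n}\Big\},\tag{1.1}$$

as $\delta\to0$. This factor suffices for every supervised rule and every distribution, under any selection bias that keeps the labeling probability at least $\lambda$. It is necessary for some models even when there is no selection bias and the class prior and the distribution of the curves are known. The factor never exceeds order $\log n$. It is also not monotone in $\varepsilon$: it falls again when the supervised error becomes extremely small.

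The proofs draw on several earlier ideas.

- The reduction to a game on the observed points follows Haussler, Littlestone and Warmuth (1994).
- The entropy identity in Appendix A is the one used to compare noisy channels (Körner and Marton (1977), Csiszár and Körner (2011)). Hązła, Samorodnitsky and Sberlo (2021) give a related passage from erasures to errors for linear codes.
- We obtain exponential bounds by penalizing a change of measure, as in Tyagi and Watanabe (2020).
- The principle that a very small failure probability yields robustness has an analogue in differential privacy (Georgiev and Hopkins (2022)).
- The lower bound contrasts learning a subspace from its elements (Helmbold, Sloan and Warmuth (1992)) with learning it from inequations (Friedl et al. (2003)). A logarithmic loss for certain VC classes under bounded noise was found by Massart and Nédélec (2006).

## 2. Preliminaries.

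Let $(X,Y,R)$ and $(X_i,Y_i,R_i)$, $i\ge1$, be independent triples with law $P$. The curve $X$ takes values in a measurable space $\mathcal X$. The main example is $L^2(\mathcal I)$ for a compact interval $\mathcal I$, but $X$ may also be a finite record of noisy measurements of a curve. The class is $Y\in\{0,1\}$, and $R=1$ means that the curve is labeled as positive. We assume throughout that $R\le Y$, and we write

$$e(x)=P(R=1\mid X=x,Y=1).$$

Neither $e$ nor the class prior $P(Y=1)$ is known.

A *supervised rule of size $n$* is a measurable map $A:(\mathcal X\times\{0,1\})^n\times\mathcal X\to\{0,1\}$. Its error is

$$\operatorname{err}_P(A)=\mathbb P\{A((X_i,Y_i)_{i\le n};X)\ne Y\}.$$

A randomized supervised rule can be replaced by its more probable output, which at most doubles its error. A *PU rule of size $N$* is a possibly randomized rule $B$ that predicts $Y$ from $(X_i,R_i)_{i\le N}$ and $X$. Its error is defined in the same way.

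Fix $\lambda\in(0,1)$ and put

$$\Lambda=\log\frac1{1-\lambda},\qquad \varepsilon_P(A)=\operatorname{err}_P(A)+P\{Y=1,\ e(X)<\lambda\}.$$

If $e\ge\lambda$, then $\varepsilon_P(A)=\operatorname{err}_P(A)$. The second term lets us state the upper bounds for all $P$.

We write $\delta(n,\varepsilon)$ for the quantity $\delta$ in (1.1), and $\operatorname{dist}$ for the Hamming distance. Logarithms are natural. For a vector $r$, we write $r_{>i}=(r_{i+1},r_{i+2},\dots)$, and similarly $r_{<i}$ and $r_{\le i}$.

## 3. PU classification from a supervised rule.

The method has two stages. The first assigns preliminary classes that are correct except on a small fraction of the curves. The second treats the supervised rule as an error-correcting code, and is needed only when $\varepsilon$ is much smaller than $1/n$.

### 3.1. A regret criterion for PU classification.

Consider $m$ objects with unknown classes $y\in\{0,1\}^m$. We wish to classify the first $M<m$ of them.

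As a benchmark, imagine that some true classes are revealed. Let $T_i=0$ for $i\le M$, and let $T_{M+1},\dots,T_m$ be independent Bernoulli$(\kappa)$ variables. Put $V_i=y_i$ if $T_i=1$, and $V_i=*$ otherwise. Any map $F:\{0,1,*\}^m\to\{0,1\}^m$ is a supervised way of filling in the classes. For $\lambda_0\in(0,1)$ and $e\in[0,1]^m$, define

$$L(y,e)=\mathbb E_T\operatorname{dist}(F(V),y)+\#\{i:y_i=1,\ e_i<\lambda_0\}.$$

The PU learner does not see $V$. It sees independent variables $R_i\sim\text{Bernoulli}(e_iy_i)$, whose joint law we denote by $W_{y,e}$.

**Definition 1.** A *predictor* is a family $g$ of maps $g_i:\{0,1\}^{m-i}\to[0,1]$, $i\le M$. Its loss is $D_g(y,r)=\sum_{i\le M}|g_i(r_{>i})-y_i|$. For $c>0$, its *regret* is

$$\operatorname{Reg}_c(g)=\sup_{y,e}\Big[\log \mathbb E_{R\sim W_{y,e}}\exp\{2cD_g(y,R)\}-L(y,e)\Big].$$

The supremum may be restricted to $e\in\{0,\lambda_0,1\}^m$. Indeed, $W_{y,e}$ is a mixture of laws $W_{y,e'}$ with $e'$ of this form and with $e_i'\ge\lambda_0$ whenever $e_i\ge\lambda_0$, so that $L(y,e')\le L(y,e)$. Minimizing the regret is thus a finite-dimensional convex problem.

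**Proposition 3.1.** *Let $0<\beta<\log\{1/(1-\lambda_0)\}$. There are $c>0$ and $\kappa_0\in(0,1]$, depending only on $(\lambda_0,\beta)$, such that for all $m$, $M$, $F$ and $0<\kappa\le\kappa_0$,*

$$\min_g\operatorname{Reg}_c(g)\le m\,e^{-\beta/\kappa}.$$

PROOF. See Appendix A. □

One predictor therefore competes with $F$ for every assignment of classes and every labeling mechanism at once.

### 3.2. Correcting labels by cross-validation.

Take a block of $4n$ curves, with candidate classes $z\in\{0,1\}^{4n}$. For each curve $i$ of the block, train $A$ on a uniformly random ordered $n$-tuple of distinct other members of the block, using the classes $z$. Let $\operatorname{CV}(z)$ be the sum over $i$ of the probability that the resulting prediction for curve $i$ differs from $z_i$.

**Proposition 3.2.** *If $1\le\operatorname{dist}(z,z')\le n$, then $\operatorname{CV}(z)+\operatorname{CV}(z')\ge2^{-\operatorname{dist}(z,z')}$.*

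PROOF. Let $w=\operatorname{dist}(z,z')$ and choose $i$ with $z_i\ne z_i'$. The training tuple for $i$ avoids the other $w-1$ disagreements with probability

$$\prod_{j=0}^{w-2}\frac{3n-1-j}{4n-1-j}\ge2^{-w}.$$

On this event $A$ makes the same prediction under $z$ and $z'$, so it errs under one of them. □

### 3.3. PU classification algorithm.

Fix $\eta\in(0,1)$. By continuity, we can choose $\xi\in(0,1/4)$ and $\beta>0$, depending only on $(\lambda,\eta)$, such that, with $\lambda_0=(1-\xi)\lambda$,

$$\beta<\log\frac1{1-\lambda_0},\qquad \frac{1-2\xi}{1+\xi}\,\beta\ge\Big(1-\frac\eta4\Big)\Lambda.\tag{3.1}$$

Let $c$ and $\kappa_0$ be given by Proposition 3.1, and put

$$m=N+1,\qquad M=\lceil\xi m\rceil,\qquad\kappa=\frac{(1+\xi)n}{m-M}.$$

Given $m$ curves, we build $F$ from $A$ as follows. If fewer than $n$ classes are revealed, $F$ returns the zero vector. Otherwise, it keeps the revealed classes and predicts the others by $A$, trained on the first $n$ revealed curves.

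The algorithm may be given a target error $\varepsilon$. In that case we write $\ell=\log\{1/(n\varepsilon)\}$. The constant $\ell_0=\ell_0(\lambda,\eta)$ is specified in Appendix C.

**Algorithm 1** (PU classification of a new curve from a supervised rule $A$).

1. If $\kappa>\kappa_0$, return 0. Otherwise, set each $R_i$ to zero independently with probability $\xi$. Insert the new curve, unlabeled, at a uniformly random position $J\in\{1,\dots,M\}$.
2. Minimize $\operatorname{Reg}_c(g)$, and put $\tilde Y_i=\mathbb 1\{g_i(R_{>i})\ge1/2\}$ for $i\le M$.
3. If no target is given, or if $\ell\le\ell_0$, return $\tilde Y_J$. Otherwise, put $k=\lfloor M/(4n)\rfloor$, $s=\lfloor\ell/4\rfloor$ and $t=sk/10$.
4. Split the first $4nk$ positions into $k$ consecutive blocks of size $4n$. In each block, minimize $\operatorname{CV}$ over the labelings within Hamming distance $s$ of $\tilde Y$ on that block. Train $A$ on the first $n$ curves of the block with the minimizing classes.
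5. For $i\le M$, let $\bar Y_i$ be the majority vote, at curve $i$, of the classifiers from the blocks not containing $i$.
6. Put $\hat Y=\bar Y$ if $\operatorname{dist}(\bar Y,\tilde Y)\le2t$, and $\hat Y=\tilde Y$ otherwise. Return $\hat Y_J$.

The curves enter only through the finite table of outputs of $A$ on subsamples of the $m$ curves. We fix one minimizer $g$ for each possible table and break all other ties in a fixed order. The resulting rule is then measurable.

## 4. Theoretical properties.

Our first theorem compares the PU rule with $A$ at each individual distribution. It needs no target error.

**Theorem 4.1.** *Let $\lambda,\eta\in(0,1)$. There is $C=C(\lambda,\eta)$ with the following property. For all $n,N\ge1$ and every supervised rule $A$ of size $n$, Algorithm 1 without a target is a PU rule $B$ of size $N$ such that, for every $P$,*

$$\operatorname{err}_P(B)\le C\big\{\varepsilon_P(A)+(1-\lambda)^{(1-\eta)N/n}+e^{-n/C}\big\}.$$

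PROOF. See Appendix B. □

The middle term has a simple meaning. Suppose that each of the $n$ training curves of $A$ had $N/n$ independent chances of being labeled. A positive curve would then be missed with probability at most $(1-\lambda)^{N/n}$. The theorem attains essentially this level with one chance per curve, even if a single wrong training label would ruin $A$.

To reach error $\varepsilon$, Theorem 4.1 requires $N/n$ to be of order $\log(1/\varepsilon)$. This is a power of $n$ when $\varepsilon=\exp(-n^\gamma)$. The correction stage reduces it to a logarithm.

**Theorem 4.2.** *Let $\lambda,\eta\in(0,1)$. There is $C=C(\lambda,\eta)$ with the following property. Let $A$ be any supervised rule of size $n$, let $e^{-n}\le\varepsilon<1$, and suppose that*

$$N\ge(1+\eta)\frac{n}{\Lambda}\log\frac1{\delta(n,\varepsilon)}+Cn.\tag{4.1}$$

*Then Algorithm 1 with target $\varepsilon$ is a PU rule $B$ of size $N$ such that $\operatorname{err}_P(B)\le C\varepsilon$ for every $P$ with $\varepsilon_P(A)\le\varepsilon$.*

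PROOF. See Appendix C. □

Neither the exponent in Theorem 4.1 nor the leading term of (4.1) can be improved.

**Theorem 4.3.** *Let $\mathcal X=L^2(\mathcal I)$ and $\lambda,\eta\in(0,1)$. There is $u_0=u_0(\lambda,\eta)>0$ such that, whenever $\delta(n,\varepsilon)\le u\le u_0$, there are a finite family $\mathcal P$ of laws and a supervised rule $A$ of size $n$ with these properties:*

(a) *All $P\in\mathcal P$ have the same distribution of $X$, class prior $1/2$, mutually singular classes and $e\equiv\lambda$.*

(b) *$\operatorname{err}_P(A)\le\varepsilon$ for all $P\in\mathcal P$.*

(c) *If $N\le(1-\eta)\,n\Lambda^{-1}\log(1/u)$, then every PU rule $B$ of size $N$ satisfies*
$$\max_{P\in\mathcal P}\operatorname{err}_P(B)\ge u^{1-\eta/2}/8.$$

(d) *If in addition $N\ge n$, then for every procedure that classifies the $N$ curves of a PU sample, there is $P\in\mathcal P$ under which it makes no mistake with probability at most $u^{\eta/2}$.*

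PROOF. See Appendix D. □

Consider any sequence $(n,\varepsilon)$ with $\delta=\delta(n,\varepsilon)\to0$, and put

$$N^*=n\Lambda^{-1}\log(1/\delta).$$

By Theorem 4.2, applied with $\eta/2$, a sample of $(1+\eta)N^*$ curves eventually gives PU error $O(\varepsilon)$ in every model with supervised error at most $\varepsilon$ and $e\ge\lambda$. By Theorem 4.3 with $u=\delta$, there are such models in which $(1-\eta)N^*$ curves leave a minimax PU error of at least $\varepsilon\delta^{-\eta/2}/8$, which is not $O(\varepsilon)$. Thus $N^*$ is the sharp worst-case threshold. Table 1 lists its main regimes.

**Table 1.** *The worst-case PU sample size as $n\to\infty$*

| Supervised error $\varepsilon$ | $N^*$, to first order |
|---|---|
| $n^{-a}$, $0<a\le1$ | $a\,n\log n/\Lambda$ |
| $n^{-a}$, $a>1$ | $n\log n/\Lambda$ |
| $\exp(-n^\gamma)$, $0<\gamma<1$ | $(1-\gamma)\,n\log n/\Lambda$ |

In the last row the transition is abrupt. As $N$ passes from $(1-\eta)N^*$ to $(1+\eta)N^*$, the worst-case error falls from at least $n^{\gamma-1}$ to $O(\exp(-n^\gamma))$. For $\varepsilon=e^{-an}$ with fixed $0<a\le1$, Theorem 4.2 shows that $N=O(n)$ suffices.

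A constant factor depending on $\lambda$ cannot be avoided in Theorem 4.1. Let $\lambda<1/2$ and let $X$ be constant. Under $P_1$, take $Y\equiv1$ and $e\equiv\lambda$. Under $P_2$, take $P_2(Y=1)=\lambda$ and $e\equiv1$. The PU data have the same law in both cases. The supervised majority rule has error $0$ under $P_1$ and error tending to $\lambda$ under $P_2$. Any PU rule whose error tends to zero under $P_1$ has error tending to $1-\lambda$ under $P_2$. Hence $C\ge(1-\lambda)/\lambda$.

## 5. Application: Classifying every curve correctly.

In a screening study the unlabeled curves are themselves the objects of interest, and one would like to classify all of them correctly. The following corollary gives the sample size at which a supervised guarantee makes this possible. It needs no condition on moments, eigenvalues or covariance functions.

**Corollary 5.1.** *Let $\lambda,\eta\in(0,1)$.*

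(a) *Let $\mathcal P_n$ be families of laws with $e\ge\lambda$, and let $A_n$ be supervised rules of size $n$ such that*
$$\sup_{P\in\mathcal P_n}\operatorname{err}_P(A_n)=o\{1/(n\log n)\}.$$
*Then there is a procedure that classifies all curves of a PU sample of size $N=\lceil(1+\eta)n\log n/\Lambda\rceil$ correctly with probability tending to one, uniformly over $\mathcal P_n$.*

(b) *There are families of laws of curves in $L^2(\mathcal I)$, satisfying the assumptions of* (a), *for which the worst-case success probability of every procedure tends to zero when $N=\lfloor(1-\eta)n\log n/\Lambda\rfloor$.*

PROOF. (a) Let $\varepsilon_n$ be the larger of $n^{-2}$ and the displayed supremum. For large $n$ we have $\delta(n,\varepsilon_n)\ge1/n$, so $N-1$ satisfies (4.1) with $\eta/2$ in place of $\eta$. Classify each curve by Algorithm 1, trained on the other $N-1$ curves. The expected number of mistakes is at most $CN\varepsilon_n\to0$.

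(b) Apply Theorem 4.3(d) with $\eta/2$ in place of $\eta$, with $\varepsilon=n^{-2}$ and with $u=2(\log n)/n$. Here $\log(1/u)\sim\log n$. □

## 6. Conclusion.

We have determined, to first order and in the worst case, how much more data is needed for near-perfect classification when negative labels are missing. Every bound $\varepsilon\ge e^{-n}$ on the error of a supervised functional classifier transfers to PU data, up to a constant factor, at the sample size (4.1). This requires only a lower bound on the labeling probability.

There are three limitations. First, Algorithm 1 involves exponentially many labelings, so it establishes what is statistically possible and is not a practical method. Second, the comparison concerns the total error and not the excess over the Bayes error, so it is informative when the classes are nearly separable. The example at the end of Section 4 shows that the Bayes rule need not be identifiable under our assumptions. Third, the lower bound is a worst case over models, and particular models may have a smaller price.

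## Appendix A: Proof of Proposition 3.1

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $h$ for the binary entropy function. We use the following standard facts.

- *Gibbs' principle.* On a finite set, $\log\mathbb E_W e^{\varphi}=\max_Q\{\mathbb E_Q\varphi-\mathrm{KL}(Q\|W)\}$.
- *Pinsker's inequality.* $\mathrm{KL}(\text{Bernoulli}(q)\|\text{Bernoulli}(q'))\ge2(q-q')^2$.
- *The minimax theorem* (Sion (1958)). For a continuous convex–concave function on a product of compact convex sets, the minimum and the maximum can be interchanged.

We begin with an inequality for a single observation.

**Lemma A.1.** *Let $0<b<\log\{1/(1-\lambda_0)\}$. There are $a\in(0,1/2]$ and $C_1\ge1$, depending only on $(b,\lambda_0)$, with the following property. Let $y,f,r$ be $\{0,1\}$-valued random variables with $r\le y$. Put $p=\mathbb P(y=0)$, $\mu=\min(p,1-p)$ and $q=\mathbb P(r=1\mid y=1)$, with $q$ arbitrary if $p=1$. Then*

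$$b\min(\mu,a)\le I(f;r)+C_1\mathbb P(f\ne y)+C_1(1-p)(\lambda_0-q)_+^2.$$

PROOF. Choose $\lambda_1\in(0,\lambda_0)$ with $-\log(1-\lambda_1)>b$. Then choose $z\ge1$ so large that

$$(z-1)\lambda_1\ge b,\qquad-\log\{1-\lambda_1(1-e^{-z})^2\}\ge b.$$

Put $C_1=\max\{z,\ b/(\lambda_0-\lambda_1)^2\}$ and $a=\min\{1/2,\ \lambda_1e^{-2z}/(2b)\}$.

If $q<\lambda_1$, the last term of the claimed inequality is at least $b(1-p)\ge b\mu$. We may therefore assume that $q\ge\lambda_1$. Let $\rho=\mathbb P(r=1)=(1-p)q$, and define

$$\psi_0=-\log\{1-\rho(1-e^{-z})\},\qquad\psi_1=\log\{1+\rho(e^z-1)\}.$$

Both numbers lie in $[0,z]$.

The information $I(f;r)$ is the sum over $j\in\{0,1\}$ of the nonnegative terms $\mathbb P(f=j)\,\mathrm{KL}(\mathbb P_{r\mid f=j}\|\mathbb P_r)$. Apply Gibbs' principle to the term $j=0$ with $\varphi=-zr$, and to the term $j=1$ with $\varphi=zr$. This gives

$$I(f;r)\ge\psi_0\,\mathbb P(f=0)-z\,\mathbb P(f=0,r=1),$$
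$$I(f;r)\ge z\,\mathbb P(f=1,r=1)-\psi_1\,\mathbb P(f=1).$$

We have $\mathbb P(f=0)\ge p-\mathbb P(f=1,y=0)$ and $\mathbb P(f=0,r=1)\le\mathbb P(f=0,y=1)$. Also $\psi_1\le\rho e^z$. Hence

$$I(f;r)+z\,\mathbb P(f\ne y)\ge\max\{p\psi_0,\ z\rho-(1-p)\rho e^z\}.$$

There are three cases.

- If $p\le e^{-z}$, then $\rho\ge\lambda_1(1-e^{-z})$, so $\psi_0\ge b$ and the maximum is at least $bp$.
- If $1-p\le e^{-z}$, the maximum is at least $(z-1)\rho\ge b(1-p)$.
- Otherwise, $p\psi_0\ge p\rho(1-e^{-z})\ge\lambda_1e^{-2z}/2\ge ba$.

The claim follows in each case. □

Now fix $b$ strictly between $\beta$ and $\log\{1/(1-\lambda_0)\}$, and take $a$ and $C_1$ from the lemma. Put

$$c=a(b-\beta)/C_1,\qquad\kappa_0=\min(1,\beta a).$$

*Step 1: reduction to a Bayesian problem.* Let $\theta=(y,e)$ range over $\{0,1\}^m\times\{0,\lambda_0,1\}^m$. Let $Q$ range over the laws of $(\theta,R)$ supported on $\{(\theta,r):W_\theta(r)>0\}$. Define

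$$\mathcal J(Q)=\mathbb E_Q\,\mathrm{KL}(Q_{R\mid\theta}\|W_\theta),\qquad\Phi(g,Q)=\mathbb E_Q\{2cD_g-L(\theta)\}-\mathcal J(Q).$$

By Gibbs' principle, $\operatorname{Reg}_c(g)=\max_Q\Phi(g,Q)$.

The function $\Phi$ is continuous. It is affine in $g$, because each $y_i$ is 0 or 1. It is concave in $Q$, because $-\mathcal J(Q)$ is $H(R\mid\theta)$ plus a linear function of $Q$. By the minimax theorem, it suffices to find, for each $Q$, a predictor $g$ with $\Phi(g,Q)\le me^{-\beta/\kappa}$.

Fix $Q$, and draw $T$ independently of $(\theta,R)$. Note that $R_i\le y_i$ almost surely. Put

$$U_i=(V_{<i},R_{>i}),\qquad p_i=\mathbb P(y_i=0\mid U_i),\qquad q_i=\mathbb P(R_i=1\mid y_i=1,U_i),$$

and $\mu_i=\min(p_i,1-p_i)$. For $i\le M$ the vector $V_{<i}$ is constant, so $p_i$ is a function of $R_{>i}$. Thus $g_i=\mathbb 1\{p_i\le1/2\}$ defines a predictor, and

$$\mathbb E_QD_g=\sum_{i\le M}\mathbb E\mu_i.\tag{A.1}$$

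In the remaining steps, all sums run over $1\le i\le m$.

*Step 2: an entropy inequality.* The difference $H(V_i\mid U_i)-H(R_i\mid U_i)$ equals

$$H(V_{\le i},R_{>i})-H(V_{\le i-1},R_{>i-1}).$$

These differences telescope, and their sum is $H(V)-H(R)$. The chain rule also gives $\sum_iH(R_i\mid V,R_{>i})=H(R\mid V)$. Therefore

$$\sum_iI(V;R_i\mid U_i)=\sum_iH(R_i\mid U_i)-H(R\mid V)=\sum_iH(V_i\mid U_i)-H(V\mid R).$$

Since $T_i$ is independent of $(y_i,U_i)$,

$$H(V_i\mid U_i)=H(T_i)+\mathbb P(T_i=1)H(y_i\mid U_i).$$

Since $T$ is a function of $V$ and is independent of $R$, we have $H(V\mid R)\ge H(T)=\sum_iH(T_i)$. Finally, $F_i(V)$ is a function of $V$. It follows that

$$\sum_iI(F_i(V);R_i\mid U_i)\le\kappa\sum_i\mathbb Eh(\mu_i).\tag{A.2}$$

*Step 3: the cost of withholding labels.* Let $\tilde q_i=\mathbb P(R_i=1\mid\theta,R_{>i})$. This is unchanged if we also condition on $T$. The chain rule for relative entropy and Pinsker's inequality give

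$$\mathcal J(Q)\ge2\sum_i\mathbb E(\tilde q_i-e_iy_i)^2.$$

Moreover,

$$y_i(\lambda_0-\tilde q_i)_+^2\le(\tilde q_i-e_iy_i)^2+\mathbb 1\{y_i=1,\ e_i<\lambda_0\}.$$

The pair $(y_i,U_i)$ is a function of $(\theta,R_{>i},T)$, so $q_i=\mathbb E(\tilde q_i\mid y_i=1,U_i)$. Jensen's inequality yields

$$\sum_i\mathbb E\{(1-p_i)(\lambda_0-q_i)_+^2\}\le\mathcal J(Q)+\mathbb E\,\#\{i:y_i=1,\ e_i<\lambda_0\}.\tag{A.3}$$

*Step 4: combination.* Apply Lemma A.1 to $(y_i,F_i(V),R_i)$ conditionally on $U_i$. Take expectations, sum over $i$, and use (A.2) and (A.3). We obtain

$$b\sum_i\mathbb E\min(\mu_i,a)\le\kappa\sum_i\mathbb Eh(\mu_i)+C_1\{\mathbb E_QL(\theta)+\mathcal J(Q)\}.$$

Gibbs' principle gives $h(\mu)\le x\mu+\log(1+e^{-x})\le x\mu+e^{-x}$ for $x\ge0$. We use this with $x=\beta/\kappa$. We also have $\kappa h(\mu)\le\kappa\le\beta a$. Together these give

$$\kappa h(\mu)\le\beta\min(\mu,a)+e^{-\beta/\kappa}.$$

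Since $\min(\mu,a)\ge2a\mu$ for $\mu\le1/2$, we conclude that

$$2a(b-\beta)\sum_i\mathbb E\mu_i\le me^{-\beta/\kappa}+C_1\{\mathbb E_QL(\theta)+\mathcal J(Q)\}.$$

Divide by $C_1\ge1$ and use (A.1). This gives $\Phi(g,Q)\le me^{-\beta/\kappa}$. □

## Appendix B: Proof of Theorem 4.1

Since $m-M\ge(1-2\xi)N$, condition (3.1) gives

$$\frac1\kappa\ge\frac{1-2\xi}{1+\xi}\cdot\frac Nn,\qquad e^{-\beta/\kappa}\le(1-\lambda)^{(1-\eta/4)N/n}.\tag{B.1}$$

If $\kappa>\kappa_0$, then $N/n$ is bounded by a constant depending only on $(\lambda,\eta)$, and the theorem is trivial for large $C$. We assume from now on that $\kappa\le\kappa_0$.

*An auxiliary experiment.* Draw $m$ independent triples from $P$. Independently, select each position with probability $\xi$, and set $R_i=0$ at the selected positions. Run the algorithm from Step 2 on this sample. Let $Y^{\mathrm{out}}\in\{0,1\}^M$ be the vector from which the algorithm reads its answer, so that $Y^{\mathrm{out}}$ is $\tilde Y$ or $\hat Y$.

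Conditionally on position $j$ being selected, the curves, classes and labels have the same joint law as in Algorithm 1 with $J=j$. Hence

$$\operatorname{err}_P(B)=\frac1M\sum_{j\le M}\mathbb P(Y_j^{\mathrm{out}}\ne Y_j\mid j\text{ is selected})\le\frac{\mathbb E\operatorname{dist}(Y^{\mathrm{out}},Y_{\le M})}{\xi^2m}.\tag{B.2}$$

In the rest of this appendix and in Appendix C, probabilities refer to the auxiliary experiment.

*The preliminary classes.* Given all curves and classes, the labels are independent Bernoulli$(e_iY_i)$ variables with $e_i=(1-\xi)e(X_i)$. Here $e_i<\lambda_0$ exactly when $e(X_i)<\lambda$.

The number $|T|=\sum_iT_i$ is binomial with mean $(1+\xi)n$. Chernoff's bound gives $\mathbb P(|T|<n)\le e^{-\xi^2n/4}$. Thus $L(Y,e)\le S+me^{-\xi^2n/4}$, where

$$S=\mathbb E_T\big[\operatorname{dist}(F(V),Y)\,\mathbb 1\{|T|\ge n\}\big]+\#\{i:Y_i=1,\ e(X_i)<\lambda\}.$$

For fixed $T$ with $|T|\ge n$, each unrevealed curve is independent of the sample on which $A$ is trained. Therefore

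$$\mathbb ES\le m\,\varepsilon_P(A).\tag{B.3}$$

Put $D=\operatorname{dist}(\tilde Y,Y_{\le M})$ and $\omega=e^{-\beta/\kappa}+e^{-\xi^2n/4}$. Rounding at most doubles the loss, so $D\le2D_g$. Proposition 3.1, applied conditionally on the curves and classes, gives

$$\mathbb E\exp(cD-S-m\omega)\le1.\tag{B.4}$$

By Jensen's inequality, $c\,\mathbb ED\le m\{\varepsilon_P(A)+\omega\}$. When the algorithm returns $\tilde Y_J$, (B.2) therefore gives

$$\operatorname{err}_P(B)\le\frac{\varepsilon_P(A)+\omega}{c\,\xi^2}.\tag{B.5}$$

Together with (B.1), this proves the theorem. □

## Appendix C: Proof of Theorem 4.2

*Step 1: choice of constants.* Put

$$\tau=\frac{c\,\xi}{3200},\qquad\ell_0=\max\Big\{30,\ \frac4{\xi^2\tau}\Big\},\qquad\delta_0=\max\Big\{\varepsilon,\ \frac\ell n,\ \frac1n\Big\}.$$

Since $\varepsilon\ge e^{-n}$, we have $\ell\le n$, and both $\delta=\delta(n,\varepsilon)$ and $\delta_0$ are at most one.

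We have $\delta\le\delta_0+(\log n)/n$. Also, $(\log n)/n$ is at most a constant depending on $\eta$ times $n^{-1/(1+\eta/2)}$, and $1/n\le\delta_0\le1$. Hence $\delta^{1+\eta/2}\le C'\delta_0$ for some $C'=C'(\eta)$.

Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, inequalities (4.1) and (B.1) give

$$e^{-\beta/\kappa}\le e^{-\Lambda C/2}\,\delta^{1+\eta/2}.$$

Also $N/n\ge C$. We may therefore choose $C$ so large that

$$\kappa\le\kappa_0,\qquad e^{-\beta/\kappa}\le\tau\delta_0,\qquad\lfloor M/(4n)\rfloor\ge\max(80,\ 200/c).\tag{C.1}$$

In particular, $\omega\le\tau\delta_0+4/(\xi^2n)$.

If $\ell\le\ell_0$, then $1/n\le e^{\ell_0}\varepsilon$ and $\delta_0\le\ell_0e^{\ell_0}\varepsilon$. In this case (B.5) proves the theorem.

Assume from now on that $\ell>\ell_0$. Then $\delta_0=\ell/n$ and $\omega\le2\tau\ell/n$. We also have $\ell/5\le s\le\ell/4$ and $k\ge M/(8n)\ge\xi m/(8n)$. Consequently,

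$$\frac{\ell k}{50}\le t\le\frac{\ell k}{40},\qquad m\omega\le\frac{ct}4,\qquad\frac{ct}4\ge\ell.\tag{C.2}$$

*Step 2: large preliminary errors.* Let $Z=cD-S-m\omega$. By (C.2),

$$c(D-t/2)_+\le S+(Z-ct/4)_+\le S+e^{Z-ct/4}.$$

Also $D\,\mathbb 1\{D>t\}\le2(D-t/2)_+$. From (B.3), (B.4) and $e^{-ct/4}\le e^{-\ell}=n\varepsilon$, we obtain

$$\mathbb E[D\,\mathbb 1\{D>t\}]\le\frac2c(m+n)\varepsilon.\tag{C.3}$$

*Step 3: most blocks can be corrected.* Call a block *regular* if its true classes have $\operatorname{CV}<4^{-s}/2$.

Suppose that a block is regular and that $\tilde Y$ has at most $s$ errors in it. The true classes are then a candidate in Step 4 of the algorithm. Every other candidate is within distance $2s\le n$ of them, and so has $\operatorname{CV}>4^{-s}/2$ by Proposition 3.2. Hence the block is corrected exactly.

At the true classes, $\mathbb E\operatorname{CV}=4n\operatorname{err}_P(A)\le4e^{-\ell}$. By Markov's inequality, a block is irregular with probability at most

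$$8\cdot4^{\ell/4}e^{-\ell}\le e^{-\ell/2},$$

since $\ell\ge30$. Regularity depends only on the curves and classes in the block, so these events are independent across blocks. Let $E$ be the event that at least $k/10$ blocks are irregular. Then

$$\mathbb P(E)\le2^ke^{-\ell k/20}\le e^{-\ell k/40}.$$

Using (C.2), the inequality $xe^{-x}\le e^{-x/2}$ and $k\ge80$, we get

$$t\,\mathbb P(E)\le e^{-\ell k/80}\le n\varepsilon.\tag{C.4}$$

*Step 4: the vote.* Let $f_j$ be the classifier obtained by training $A$ on the first $n$ curves of block $j$ with their true classes. Put

$$D^*=\frac4k\sum_{i\le M}\ \sum_{j:\ i\notin\text{block }j}\mathbb 1\{f_j(X_i)\ne Y_i\}.$$

Then $\mathbb ED^*\le4M\varepsilon$.

Suppose that $D\le t$ and that $E$ does not occur. At most $t/s=k/10$ blocks contain more than $s$ preliminary errors. By Step 3, at most $k/5$ of the classifiers computed by the algorithm differ from the corresponding $f_j$. If $\bar Y_i\ne Y_i$, then at least $(k-1)/2-k/5\ge k/4$ of the $f_j$ from blocks not containing $i$ err at $X_i$. Thus

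$$\operatorname{dist}(\bar Y,Y_{\le M})\le D^*.$$

If Step 6 of the algorithm rejects $\bar Y$, then $\operatorname{dist}(\bar Y,Y_{\le M})>2t-D\ge D$, and so $D\le D^*$. Whichever vector is chosen, we therefore have $\operatorname{dist}(\hat Y,Y_{\le M})\le D^*$.

On every outcome, Step 6 guarantees that $\operatorname{dist}(\hat Y,Y_{\le M})\le D+2t$. Combining the two bounds gives

$$\operatorname{dist}(\hat Y,Y_{\le M})\le D^*+3D\,\mathbb 1\{D>t\}+3t\,\mathbb 1_E.$$

By (C.3) and (C.4), and since $n\le M\le m$, the expectation of the right-hand side is at most $(7+12/c)m\varepsilon$. Now (B.2) gives

$$\operatorname{err}_P(B)\le\xi^{-2}(7+12/c)\,\varepsilon.$$

Enlarging $C$ if necessary completes the proof. □

## Appendix D: Proof of Theorem 4.3

Throughout, $u_0\le1/e$ is taken sufficiently small in terms of $(\lambda,\eta)$.

*The family.* By Bertrand's postulate, there is a prime $q$ with

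$$u^{-(1-\eta/2)}\le q\le2u^{-(1-\eta/2)}.$$

Put

$$\rho=\frac1{2(q-1)},\qquad\nu=n\rho,\qquad d=\lfloor(1-\eta/8)\nu\rfloor.$$

The condition $\delta(n,\varepsilon)\le u$ gives $\varepsilon\le u$ and $nu\ge\log(1/\varepsilon)\ge1$. Hence

$$\nu\ge\tfrac14u^{-\eta/2}\log(1/\varepsilon)\ge\tfrac14u^{-\eta/2}.\tag{D.1}$$

Choose distinct curves $x_*$ and $x_v$, $v\in\mathbb F_q^{d+1}$. With probability $q\rho\le1$, let $X=x_v$ for a uniformly random $v$. Otherwise, let $X=x_*$.

For a $d$-dimensional subspace $\Gamma$ of $\mathbb F_q^{d+1}$, define $P_\Gamma$ by taking $e\equiv\lambda$ and setting $Y=1$ exactly when $X=x_v$ with $v\notin\Gamma$. There are at least $q^d$ such subspaces. The curves indexed by $\Gamma$ have total probability $\rho$, and $P_\Gamma(Y=1)=(q-1)\rho=1/2$. This proves (a).

*The supervised rule.* Let $A$ form the span of the indices $v$ of the negative training curves $x_v$. It predicts 0 at $x_*$ and at the curves indexed by this span, and 1 elsewhere. It makes no error if the span equals $\Gamma$.

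As long as the span is a proper subspace of $\Gamma$, each new observation increases its dimension with conditional probability at least $\rho(1-1/q)$. For small $u_0$ we have $1/q\le\eta/16$. Chernoff's bound and (D.1) then give

$$\mathbb P(\text{the span is not }\Gamma)\le\mathbb P\{\mathrm{Bin}(n,\rho(1-1/q))<d\}\le e^{-\eta^2\nu/512}\le\varepsilon.\tag{D.2}$$

This proves (b).

*PU data do not identify $\Gamma$.* Put $w=\nu\log(1/u)$. For small $u_0$ we have $1/\nu\le\eta/8$, and hence

$$d\log q\ge(1-\eta/4)(1-\eta/2)w\ge(1-3\eta/4)w.$$

Let $P_0$ be the law of $(X,R)$ with the same distribution of $X$, with $R=0$ at $x_*$, and with $R\sim\text{Bernoulli}(\lambda)$ at every $x_v$. Let $N_\Gamma$ be the number of the $N$ observed curves that are indexed by $\Gamma$. The likelihood ratio of the PU sample under $P_\Gamma$, relative to $P_0$, is at most $(1-\lambda)^{-N_\Gamma}=e^{\Lambda N_\Gamma}$.

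The variable $N_\Gamma$ is binomial with parameters $N$ and $\rho$. For $N$ as in (c), $\Lambda N_\Gamma$ has mean at most $(1-\eta)w$ and variance at most $\Lambda w$. Split according to whether $\Lambda N_\Gamma$ exceeds $(1-7\eta/8)w$. By Chebyshev's inequality, every possibly randomized estimator $\hat\Gamma$ satisfies

$$P_\Gamma(\hat\Gamma=\Gamma)\le\frac{64\Lambda}{\eta^2w}+e^{(1-7\eta/8)w}P_0(\hat\Gamma=\Gamma).$$

The probabilities $P_0(\hat\Gamma=\Gamma)$ sum over $\Gamma$ to at most one. Averaging over $\Gamma$ gives

$$\operatorname{ave}_\Gamma P_\Gamma(\hat\Gamma=\Gamma)\le\frac{64\Lambda}{\eta^2w}+e^{-\eta w/8}\le\tfrac12u^{\eta/2}.\tag{D.3}$$

The last inequality holds for small $u_0$, because $w\ge\frac14u^{-\eta/2}\log(1/u)$ by (D.1).

*Proof of* (c). Two distinct $d$-dimensional subspaces meet in dimension $d-1$. Their class functions therefore differ on a set of probability $2\rho(1-1/q)=1/q$.

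Given the training data, let $\bar B(x)$ be the probability that $B$ predicts 1 at $x$. Let $\hat\Gamma$ be a subspace whose class function is nearest to $\bar B$ in $L^1$ of the distribution of $X$. If $\hat\Gamma\ne\Gamma$, the triangle inequality shows that the conditional error of $B$ is at least $1/(2q)$. By (D.3), this event has average probability at least $1/2$. Thus

$$\max_\Gamma\operatorname{err}_{P_\Gamma}(B)\ge\frac1{4q}\ge\frac{u^{1-\eta/2}}8.$$

*Proof of* (d). Let $\hat\Gamma$ be the span of the indices of the sample curves that the procedure declares negative. If the procedure makes no mistake and the negative curves among the first $n$ observations span $\Gamma$, then $\hat\Gamma=\Gamma$. By (D.2) and (D.3), the average probability of making no mistake is at most $\frac12u^{\eta/2}+\varepsilon$. Since $\varepsilon\le u$, this is at most $u^{\eta/2}$ for small $u_0$. □

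## References

BENEDEK, G. M. and ITAI, A. (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* **86** 377–389.

BERRENDERO, J. R., CUEVAS, A. and TORRECILLA, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.* **113** 1210–1218.

BLANCHARD, G., LEE, G. and SCOTT, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* **11** 2973–3009.

COUDRAY, O., KERIBIN, C., MASSART, P. and PAMPHILE, P. (2023). Risk bounds for positive-unlabeled learning under the selected at random assumption. *J. Mach. Learn. Res.* **24**. arXiv:2201.06277.

CSISZÁR, I. and KÖRNER, J. (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press.

DELAIGLE, A. and HALL, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. Ser. B* **74** 267–286.

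DU PLESSIS, M. C., NIU, G. and SUGIYAMA, M. (2014). Analysis of learning from positive and unlabeled data. In *Advances in Neural Information Processing Systems 27* 703–711.

ELKAN, C. and NOTO, K. (2008). Learning classifiers from only positive and unlabeled data. In *Proc. 14th ACM SIGKDD Conference* 213–220.

FRIEDL, K., IVANYOS, G., MAGNIEZ, F., SANTHA, M. and SEN, P. (2003). Hidden translation and orbit coset in quantum computing. In *Proc. 35th ACM Symposium on Theory of Computing*.

GEORGIEV, K. and HOPKINS, S. B. (2022). Privacy induces robustness: Information-computation gaps and sparse mean estimation. In *Advances in Neural Information Processing Systems 35*.

HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

HĄZŁA, J., SAMORODNITSKY, A. and SBERLO, O. (2021). On codes decoding a constant fraction of errors on the BSC. In *Proc. 53rd ACM Symposium on Theory of Computing*.

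HELMBOLD, D., SLOAN, R. and WARMUTH, M. K. (1992). Learning integer lattices. *SIAM J. Comput.* **21** 240–266.

HOPKINS, M., KANE, D. M., LOVETT, S. and MAHAJAN, G. (2024). Realizable learning is all you need. *TheoretiCS* **3**, Article 2.

KÖRNER, J. and MARTON, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory* 411–423. North-Holland, Amsterdam.

LIU, B., LEE, W. S., YU, P. S. and LI, X. (2002). Partially supervised classification of text documents. In *Proc. 19th International Conference on Machine Learning*.

MANSOURI, F. and BEN-DAVID, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

NIU, G., DU PLESSIS, M. C., SAKAI, T., MA, Y. and SUGIYAMA, M. (2016). Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *Advances in Neural Information Processing Systems 29*.

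SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

TERADA, Y., OGASAWARA, I. and NAKATA, K. (2020). Classification from only positive and unlabeled functional data. *Ann. Appl. Stat.* **14** 1724–1742.

TYAGI, H. and WATANABE, S. (2020). Strong converse using change of measure arguments. *IEEE Trans. Inform. Theory* **66** 689–703.
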